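\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}

\title{Sharp Thresholds for Data Replay in Continual Learning:\\ Recovery, Forgetting and Task Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full data replay keeps every past sample, which makes it the natural benchmark for continual learning. Ding, Xu and Ji (2026) studied it for a cubic two-layer network in dimension $d$. Their condition for recovering a poorly learned task asks a correlation-weighted sum of the task strengths $n\cdot\mathrm{SNR}^3$ to reach $d^{0.53+o(1)}$. In the same model, with $d^{o(1)}$ tasks, we prove that one task of strength $d^{0.03+o(1)}$ is enough. Its overlap with the task to be recovered, adjusted for intensity, may be as small as $d^{-1/2+o(1)}$. Both exponents are optimal. For the first task in the sequence the threshold is far lower, and in sufficiently wide networks it is exactly $1$. Consequently, over a polynomial range of strengths, moving one task from first to last place can raise the test error on every task from $d^{-\omega(1)}$ to $1/2-o(1)$. We also show that a learned feature is not forgotten, which corrects the earlier forgetting mechanism, and that catastrophic forgetting does occur at low SNR for a different reason. The results hold at prescribed training times up to $\exp(d^{o(1)})$.
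\end{abstract}

\section{Introduction}

A continual learner meets its tasks one after another and is judged on all of them. The simplest way to protect old tasks is to keep training on their data. Even with unlimited storage this need not succeed, because a network can fit a replayed sample through its noise.

Ding, Xu and Ji \cite{DXJ} examined this problem in a feature learning model. They gave conditions on the signal-to-noise ratio (SNR) for failure, recovery, forgetting and retention at suitably chosen stopping times, and they proposed training high-signal tasks first. Their conditions leave three questions open. How much signal does recovery need? How much can the order of the tasks matter? Which tasks can be forgotten?

We answer these questions for the same data, network, algorithm and scalings. Call $\lambda_p=n\cdot\mathrm{SNR}_p^3$ the \emph{strength} of task $p$, where $n$ is the number of samples per task. Our contributions are the following.

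\begin{itemize}
\item \textbf{Optimal exponents for recovery.} With $d^{o(1)}$ tasks, a task of strength $d^{0.03+o(1)}$ is learned in any position. It also repairs every task whose adjusted overlap with it is at least $d^{-1/2+o(1)}$ (Theorem~\ref{thm:learn}). This lowers the strength required in \cite{DXJ} by a factor $d^{1/2-o(1)}$. Neither exponent can be improved (Theorem~\ref{thm:opt}).
\item \textbf{A polynomial effect of task order.} In a wide network, constant strength suffices for the first task, while strength $d^{0.03-o(1)}$ can be insufficient for the last. Memorizing earlier tasks lengthens some neurons, and these memorize new samples before a new feature can grow.
\item \textbf{Which tasks are forgotten.} A task whose feature has been learned stays learned, whatever follows it. A weak task, however, can be classified almost perfectly without feature learning and then fall to chance under replay (Theorem~\ref{thm:weak}).
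\end{itemize}

\section{Related Work}

\paragraph{Replay-based Continual Learning.}
Rehearsing stored examples is a standard remedy for forgetting \cite{GEM,Tiny}. With an unlimited buffer it amounts to warm-starting on a growing dataset, which can generalize worse than retraining \cite{AA}. Shin et al.\ \cite{DASH} trace this loss of plasticity to noise memorization. In their combinatorial model, memorized samples stop contributing signal, and a feature is learned when it passes a fixed threshold. We analyze gradient descent itself and find that memorization also raises the threshold.

\paragraph{Theoretical Continual Learning.}
Forgetting and task order are well studied in linear regression \cite{Evron,Lin}, as is replay \cite{BSR,HBY}. Gong et al.\ \cite{Gong} give information-theoretic generalization bounds for replay. For two-layer convolutional networks, Li, Wang and Liu \cite{LWL} study forgetting with multi-view data. Wan et al.\ \cite{Wan} show that harmful forgetting arises at large obtuse angles between task signals and that replay widens the benign range. Our angles are never obtuse, so every failure below is caused by noise. The closest work is \cite{DXJ}, with which we compare in Section~\ref{sec:main}.

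\section{Preliminaries}

\textbf{Problem Setup.} We use the model of \cite{DXJ}. There are $M$ tasks with unit feature vectors $v_1,\dots,v_M\in\mathbb R^d$, correlations $A_{pk}=\ip{v_p}{v_k}\ge0$ and intensities $\alpha_p>0$. Let $H$ be the orthogonal projection onto $\{v_1,\dots,v_M\}^\perp$.\footnote{The formula $I-\sum_pv_pv_p^\top$ in \cite{DXJ} equals $H$ for orthonormal features. Their analysis takes the noise to be orthogonal to all features, which is what $H$ ensures.}

\begin{definition}[Data Distribution for Task $p$]
A sample $(x,y)\sim\mathcal D_p$ has a uniform label $y\in\{\pm1\}$ and two patches $x=[\alpha_pyv_p,\ \xi]$, where $\xi\sim\mathcal N(0,\sigma_\xi^2H)$ is independent of $y$.
\end{definition}

The training set $D_p$ consists of $n$ independent samples from $\mathcal D_p$. We put $N=Mn$.

\medskip\noindent\textbf{Learner Model.} The network and its loss on task $p$ are
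\[
F(W,x)=\sum_{r=1}^R\big(\ip{w_r}{x^1}^3+\ip{w_r}{x^2}^3\big),\qquad
\mathcal L(W;D_p)=\frac1n\sum_{(x,y)\in D_p}\log\big(1+e^{-yF(W,x)}\big).
\]
The initial weights $w_r(0)\sim\mathcal N(0,\sigma_0^2I_d)$ are independent.

\medskip\noindent\textbf{Data Replay Training.} Fix any schedule $0=T_0<T_1<\dots<T_M$, and let $m(t)=m$ for $T_{m-1}\le t<T_m$. Each step uses all the data seen so far:
\[
W(t+1)=W(t)-\frac{\eta}{m(t)}\sum_{p\le m(t)}\nabla\mathcal L(W(t);D_p).
\]
All times below lie in $[0,T_M]$. The test error and the \emph{signal margin} of task $k$ are
\[
\Err_k(t)=\mathbb P_{(x,y)\sim\mathcal D_k}\{yF(W(t),x)<0\},\qquad
S_k(t)=\alpha_k^3\sum_r\ip{w_r(t)}{v_k}^3 .
\]

\noindent\textbf{Catastrophic Forgetting.} We keep the notion used in \cite{DXJ}.

\begin{definition}[Catastrophic Forgetting]
Task $k$ is catastrophically forgotten at stage $m>k$ if $\Err_k(T_k)\le1/\mathrm{poly}(d)$ and $\Err_k(T_m)\ge1/2-1/\mathrm{polylog}(d)$.
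\end{definition}

\section{Main Results}\label{sec:main}

Put $P=\log(d+\eta T_M)$ and $L=nRP\log d$. The notation $\tO$ hides fixed powers of $L$. Limits are taken as $d\to\infty$, and ``with high probability'' means with probability $1-o(1)$ over the training data and the initialization. We fix $\varepsilon\in(0,1)$, on which implied constants may depend.

\begin{condition}\label{con}
$\sigma_\xi=\Theta(d^{-0.51})$, $\sigma_0=\Theta((n/R)^{1/3}d^{-0.52})$ and $0<\eta\le\tO(1)$. In addition, $R\to\infty$, $L=d^{o(1)}$, $M\le d^{0.1}$ and $\max_p\alpha_p\le\sqrt d$.
\end{condition}

The three scalings are those of \cite{DXJ}, where $n$ and $R$ are polylogarithmic. In that case $L$ is polylogarithmic whenever $\eta T_M$ is at most quasi-polynomial. The bound on $\alpha_p$ keeps the initial outputs small. We call the network \emph{wide} if $R\ge N^2$.

With $s=\sigma_\xi\sqrt d$ and $\mathrm{SNR}_p=\alpha_p/s$, define
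\[
\lambda_p=\frac{n\alpha_p^3}{s^3},\qquad
\kappa=\frac1{\sigma_0\sigma_\xi d}=d^{0.03+o(1)},\qquad
\chi=\sqrt{\frac{\log(NR)}{\log R}},\qquad
\mu=\frac{ML^2}{\sqrt d}.
\]
A wide network has $1\le\chi<1.23$. The \emph{overlap} of task $p$ with task $k$ is
\[
B_{pk}=\min\{A_{qk}/A_{qp}:\ q\in[M],\ A_{qp}>0\}\ \ge\ \min_qA_{qk}.
\]
If all pairwise correlations equal $a$, then $B_{pk}=a$ for $p\ne k$. Finally, the \emph{exposure} of task $p$ is
\[
\tau_p(t)=\frac{3\eta\sigma_0s^3\sqrt{2\log R}}{2n}\sum_{T_{p-1}\le t'<t}\frac1{m(t')}.
\]
During stage $m$, one unit of exposure takes $m\,d^{0.55+o(1)}/\eta$ iterations.

\begin{theorem}\label{thm:learn}
Assume Condition~\ref{con}, and let $p$ be a task satisfying one of the following.
\begin{itemize}
\item[(a)] (Strong Tasks First) $p\le R^{O(1)}$, and $\lambda_q\ge(1+\varepsilon)\chi$ for every $q\le p$.
\item[(b)] (A Strong Task in Any Position) $\lambda_p\ge ML\kappa$.
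\end{itemize}
Then, with high probability, at every time $t$ with $\tau_p(t)\ge1$ we have $S_p(t)\ge\varepsilon/4$ and
\[
\Err_k(t)\le d^{-\omega(1)}\quad\text{for $k=p$ and for every $k$ with}\quad
\frac{\min(\alpha_k,1)}{\alpha_p}\,B_{pk}\ge\mu .
\]
Moreover, under Condition~\ref{con} alone, the following holds with high probability.
\begin{itemize}
\item[(c)] (Retention) For all $k$ and $t_0$, if $S_k(t_0)\ge\mu^3$, then $\Err_k(t)\le d^{-\omega(1)}$ for all $t\ge t_0$.
\end{itemize}
\end{theorem}

Task $k$ may come before or after task $p$, so the theorem covers both recovery and forward transfer. Since $\mu^3\le d^{-1.2+o(1)}$, part (c) protects even a very small signal margin. The next theorem concerns sequences with little signal.

\begin{theorem}\label{thm:weak}
Assume Condition~\ref{con}. Let $\Lambda=\min\{\sum_p\lambda_p,\ 4\max_k\sum_p\lambda_pA_{pk}\}$, and suppose that $\chi\Lambda\le1-\varepsilon$. With high probability the following hold.
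\begin{itemize}
\item[(a)] (Persistent Failure) If the network is wide, then
\[
|\Err_k(t)-1/2|\le\tO(1/\kappa)\quad\text{for all $k$ and all $t$ with }\tau_1(t)\ge1+\varepsilon .
\]
At any width, the same bound holds when $1+\varepsilon\le\tau_1(t)\le(1-\varepsilon)/(\chi\Lambda)$.
\item[(b)] (Catastrophic Forgetting) Suppose that the network is wide and that $\tau=\tau_1(T_1)$ satisfies $\tau\le(1-\varepsilon)/\chi$ and $\lambda_1^2\tau\sqrt R\ge n\log^3d$. Then $\Err_1(T_1)\le d^{-\omega(1)}$. Hence task $1$ is catastrophically forgotten at every stage $m$ with $\tau_1(T_m)\ge1+\varepsilon$.
\end{itemize}
\end{theorem}

For example, (b) applies to $M=2$, $\lambda_1=\lambda_2=1/4$, $\tau=1/2+o(1)$ and $R=\lceil n^2\log^7d\rceil$, for any correlation.

The two theorems meet. Suppose that $\log N=o(\log R)$, so that $\chi\to1$, and that $\sum_{p>1}\lambda_p=o(1)$. Then task $1$ is learned and retained if $\lambda_1\ge1+\varepsilon$, and it ends at chance if $\lambda_1\le1-\varepsilon$. Our last theorem shows that the two polynomial thresholds in Theorem~\ref{thm:learn} are also tight.

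\begin{theorem}\label{thm:opt}
Assume Condition~\ref{con}, that the network is wide, and that $\chi\sum_{p<M}\lambda_p\le1-\varepsilon$. With high probability the following hold.
\begin{itemize}
\item[(a)] (Loss of Plasticity) Let $n$ be fixed, let $M\to\infty$ at any rate, and let $\eta(T_m-T_{m-1})\ge d^{3/2}$ for all $m$. If $\lambda_M\le\kappa/\log d$, then
\[
|\Err_k(t)-1/2|\le d^{-0.02+o(1)}\quad\text{for all $k$ and all }t\ge T_1 .
\]
\item[(b)] (Limit of Recovery) Let $M=2$, $\tau_1(T_1)\ge10$ and $1\le\alpha_2\le\tO(1)$. Then
\[
|\Err_1(t)-1/2|\le\tO\big(1/\kappa+\sqrt d\,A_{12}\,\alpha_1/\alpha_2\big)\quad\text{for all }t\ge T_1 .
\]
\end{itemize}
\end{theorem}

Part (a) matches the strength $ML\kappa$ up to a factor $\tO(1)$. Part (b) allows $\lambda_2\ge ML\kappa$, because $\kappa s^3=\tO(1)$. It shows that task $1$ nevertheless stays at chance if $A_{12}\alpha_1/\alpha_2\le d^{-1/2-c}$ for a constant $c>0$.

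\medskip\noindent\textbf{Moving One Task Can Decide All Tasks.}
Take $n$, $M$, $R$ and the schedule as in Theorem~\ref{thm:opt}(a). Let all pairwise correlations equal some $a\ge d^{-0.48}$. Give $M-1$ tasks strength $1/(2M)$, and give one task any strength in $[2,\kappa/\log d]$. If the strong task comes first, Theorem~\ref{thm:learn}(a) gives final error $d^{-\omega(1)}$ on all $M$ tasks. If it comes last, the final error is $1/2\pm o(1)$ on all of them, including the strong task. The last stage minimizes the same objective in both cases.

\medskip\noindent\textbf{Comparison with Existing Work.}
The recovery condition of \cite[Theorem 1]{DXJ} reads $\sum_{p\le m}\lambda_pA_{pk}\gtrsim R^{-1/3}\kappa\sqrt d$. Theorem~\ref{thm:learn}(b) removes the factor $\sqrt d$ and separates strength from correlation. For instance, it recovers task $1$ when $M=2$, $\lambda_1=1/2$, $\lambda_2=2L\kappa$ and $A_{12}=d^{-0.48}$, although the sum is then only $1/2+o(1)$. The failure statements in \cite{DXJ} concern one stopping time and need a lower bound on the SNR. Theorem~\ref{thm:weak}(a) needs no such bound, has a polynomially small error term, and in wide networks covers all later times. Theorem~\ref{thm:opt}(a) shows that the success criterion of \cite[Theorem 2]{DXJ} does not extend to long stages.

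The forgetting statement of \cite[Theorem 2]{DXJ} is argued by letting the feature reach size $1/(\alpha_kR^{1/3})$ and then letting noise overtake it. Under Condition~\ref{con}, Theorem~\ref{thm:learn}(c) rules this out. The discrepancy arises because that argument gives fresh test noise the response of memorized training noise, whereas the true response is only $\tO(M/\sqrt d)$. Theorem~\ref{thm:weak}(b) confirms their qualitative claim, that full replay can forget, by another mechanism.

Our hypotheses and those of \cite{DXJ} are not nested. Their sums involve only correlations with task $k$, while $B_{pk}$ and $\Lambda$ also involve correlations among the other tasks.

\section{Data Replay with $M$ Tasks}\label{sec:lemmas}

This section states the four lemmas behind the theorems. Index the training samples by $i$, and put $z_i=y_i\xi_i$. We track the following quantities.
\begin{itemize}
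\item Signal and noise alignments: $\Gamma_{r,p}=s\ip{w_r}{v_p}$ and $\Phi_{r,i}=\ip{w_r}{z_i}$.
\item Noise margin and loss derivative of $i\in D_p$: $Z_i=\sum_r\Phi_{r,i}^3$ and $\ell_i=1/(1+e^{S_p+Z_i})$.
\item Step weights: $a_t=3\eta s^2/(n\,m(t))$ and $u_i(t)=a_t\ell_i(t)\mathbf 1\{t\ge T_{p-1}\}$ for $i\in D_p$.
\item The \emph{clock} of sample $i$: $U_i(t)=\sum_{t'<t}u_i(t')$. Averages over $D_p$ are written $\bar u_p$ and $\bar U_p$.
\item Noise coefficients: $\rho_{r,i}(t)=\sum_{t'<t}u_i(t')\Phi_{r,i}(t')^2$.
\end{itemize}
The relevant scales are
\[
b=\sigma_0s,\qquad\beta=b\sqrt{2\log R},\qquad\zeta=3NP\,d^{-1/2}\log d,\qquad h=d^{-1/4}.
\]
Initial alignments have size $b$, and their maximum over the neurons is about $\beta$. The lemmas assume Condition~\ref{con} and the high-probability events of Lemma~\ref{lem:init}(i),(ii).

\begin{lemma}[Test Error]\label{lem:test}
(a) If $S_k(t_0)>R(\zeta\log d)^3$, then $\Err_k(t)\le d^{-\omega(1)}$ for all $t\ge t_0$.

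(b) If $Z_i(t_0)\ge1$ for some $i$, then $|\Err_k(t)-1/2|=O(\sqrt d\,|S_k(t)|^{1/3})$ for all $k$ and all $t\ge t_0$.
\end{lemma}

Thus, once any sample is memorized, the test error is governed by the signal margin. That margin is in turn governed by the clocks.

\begin{lemma}[Signal Learning]\label{lem:signal}
(a) If $g_p=\max_r\Gamma_{r,p}(0)\ge b$, then $\bar U_p(T_M)\le1/(\lambda_pg_p)+1$.

(b) Fix $\delta>0$, and suppose that
\[
\min\Big\{\sum_p\lambda_p\bar U_p(t),\ 4\max_k\sum_pA_{pk}\lambda_p\bar U_p(t)\Big\}\le\frac{1-\delta}{\chi\beta}.
\]
Then $|\Gamma_{r,k}|=O(\chi\beta)$ and $|S_k|\le\lambda_k\tO(b^3)$ for all $r$ and $k$, up to time $t$.
\end{lemma}

A clock nearly stops once its sample is memorized, so we need to know when that happens. The difficulty is that memorizing one sample shifts the alignments of the others by about $d^{-1/2}$. This is $\kappa$ times their initial size, so it cannot be treated as an error term. We therefore follow each sample on a neuron where it leads all the others.

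\begin{lemma}[Noise Memorization]\label{lem:private}
Fix $\delta\in(0,1/2]$, let $b\le\theta\le\zeta$, and let $I$ be a set of samples with $U_i(t_0)=0$. Suppose that every $i\in I$ has a \emph{private neuron} $r$, meaning that
\[
\Phi_{r,i}(t_0)\ge(1+\delta)\theta\quad\text{and}\quad\Phi_{r,j}(t_0)\le(1-\delta)\theta\ \text{ for all }j\in I\setminus\{i\}.
\]
Suppose also that no $\rho_{r,j}$ with $j\notin I$ grows by more than $h$ during $[t_0,t_1]$. Then $U_i(t_1)\le1/\theta$ for all $i\in I$. In particular, in a wide network, with high probability
\begin{equation}\label{eq:budget}
U_i(T_M)\le(1+o(1))/\beta\quad\text{for every sample }i.
\end{equation}
\end{lemma}

At initialization, private neurons exist at level $\theta\approx\beta$, which gives the constant threshold. After many weak tasks they exist at level $\theta\approx d^{-1/2}=\kappa b$, which gives the threshold $\kappa$. To prove the latter, we show that the neurons lengthened by earlier tasks share few samples.

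\begin{lemma}[Sparse Memorization]\label{lem:sparse}
In the setting of Theorem~\ref{thm:opt}(a), with high probability, every $m<M$ has a set $\mathcal R_m$ of at most $n$ neurons such that:
\begin{itemize}
\item[(i)] $\rho_{r,i}(T_M)\le2h$ whenever $i\in D_m$ and $r\notin\mathcal R_m$;
\item[(ii)] each $r\in\mathcal R_m$ has $\Phi_{r,i}(T_{m-1})>0$ for some $i\in D_m$;
\item[(iii)] $\rho_{r,i}(T_m)\ge2$ for some $r\in\mathcal R_m$ and some $i\in D_m$.
\end{itemize}
\end{lemma}

\section{Conclusion}

Under full replay, memorized noise does not erase a learned feature. It does obstruct later tasks, raising the strength they need from a constant to $d^{0.03+o(1)}$, and it can destroy accuracy that was obtained without feature learning. Three restrictions remain. Our negative results for all later times assume $R\ge N^2$. Theorem~\ref{thm:opt}(a) is proved for fixed $n$. We also do not classify every sequence whose strengths lie between the two thresholds.

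\appendix
\section*{Supplementary Materials}

\section{Additional Related Work}

\paragraph{Feature Learning Theory.}
For one task and the activation $\mathrm{ReLU}^q$, Cao et al.\ \cite{Cao} locate the transition at $n\cdot\mathrm{SNR}^q\approx1$ up to logarithmic factors. They assume an initialization large enough to dominate the interaction between samples. Kou et al.\ \cite{Kou} treat ReLU.

Several of our tools are borrowed. The decomposition \eqref{eq:decomp} and the logarithmic bound on its coefficients follow \cite{Cao}. Lemma~\ref{lem:rec} is a version, with leading constant one, of the tensor power lemmas of \cite{AZL,JL}. Such lemmas are used to bound sums of loss derivatives in \cite{Bao,DXJ}. The anti-concentration step in Lemma~\ref{lem:test}(b) is essentially \cite[Lemma K.12]{JL}.

\section{Proof of Main Results}

\subsection{Notations}

We take $d$ large and work on the events of Lemma~\ref{lem:init}(i),(ii). Put
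\[
E_{ij}=\ip{z_i}{z_j}/s^2-\mathbf 1\{i=j\},\qquad\nu=d^{-1/2}\log d,\qquad\psi_*=N\nu h .
\]
Then $|E_{ij}|\le\nu$, and Condition~\ref{con} gives
\[
\psi_*\le d^{-0.65+o(1)},\qquad b\le\beta\le\chi\beta\le b\sqrt{\log d},\qquad b=d^{-0.53+o(1)},\qquad d^{-1/2}\le\zeta\le d^{-0.4+o(1)},
\]
as well as $a_t\le\min(\eta,d^{-0.01})$. In a wide network $N=d^{o(1)}$, so $\zeta=d^{-1/2+o(1)}$ and $\psi_*=d^{-3/4+o(1)}$. We also use the identities
\[
\kappa=\frac1{b\sqrt d},\qquad\mu=\frac{R\zeta L}3,\qquad
S_k=\frac{\lambda_k}n\sum_r\Gamma_{r,k}^3,\qquad
\sum_{T_{p-1}\le t'<t}a_{t'}=\frac{2\tau_p(t)}\beta .
\]

\subsection{Learning dynamics of features and noise}

Let $\gamma_{r,p}(t)=\sum_{t'<t}\lambda_p\bar u_p(t')\Gamma_{r,p}(t')^2$. Summing the gradient steps gives
\begin{equation}\label{eq:decomp}
w_r(t)=w_r(0)+s^{-1}\sum_p\gamma_{r,p}(t)v_p+s^{-2}\sum_i\rho_{r,i}(t)z_i .
\end{equation}
Since the noise is orthogonal to the features,
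\begin{equation}\label{eq:dyn}
\Gamma_{r,k}(t)=\Gamma_{r,k}(0)+\sum_pA_{pk}\gamma_{r,p}(t),\qquad
\Phi_{r,i}(t)=\Phi_{r,i}(0)+\rho_{r,i}(t)+\sum_jE_{ij}\rho_{r,j}(t).
\end{equation}
In particular, $\rho_{r,i}$, $\gamma_{r,p}$, $\Gamma_{r,k}$ and $S_k$ are nondecreasing in time. The margin $S_p+Z_i$ of a sample $i\in D_p$ is the sum of the cubes of its $2R$ \emph{pre-activations} $(\alpha_p/s)\Gamma_{r,p}$ and $\Phi_{r,i}$.

\begin{lemma}\label{lem:basic}
The following hold for all $r$, all $i\in D_p$ and all $t$.
\begin{itemize}
\item[(a)] $0\le\rho_{r,i}\le2P$ and $|\Phi_{r,i}-\rho_{r,i}|\le\zeta$. Every pre-activation $Y$ of $i$ satisfies $\ell_iY^2\le1$, and $\ell_iY^2\le e^{-P}$ if $Y\ge P$.
\item[(b)] $Z_i=\sum_r\rho_{r,i}^3+o(1)$ and $\ell_i\le1/2+o(1)$. For $T_{p-1}\le t_0\le t$,
\begin{equation}\label{eq:mono}
\ell_i(t)\sum_{t_0\le t'<t}a_{t'}\le(1+o(1))\big(U_i(t)-U_i(t_0)\big).
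\end{equation}
\item[(c)] If $\rho_{r,i}(t)\ge h$, then $U_i(T_M)-U_i(t)\le3/h$. If $Z_i(t)\ge1$, then $U_i(T_M)-U_i(t)\le5R^{1/3}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that all coefficients $\rho$ are at most $2P$ up to time $t$. By \eqref{eq:dyn},
\[
|\Phi_{r,i}-\rho_{r,i}|\le b\log d+2NP\nu\le\zeta
\]
up to that time. Hence every pre-activation is at least $-\max(\zeta,\alpha_p\sigma_0\log d)\ge-d^{-0.02+o(1)}$. For each pre-activation $Y$, the margin is therefore at least $Y^3-o(1)$. This gives $\ell_iY^2\le2Y^2e^{-Y^3}$, and both bounds on $\ell_iY^2$ follow.

Each increment of $\rho_{r,i}$ is thus at most $1$, and it is at most $\eta e^{-P}$ once $\rho_{r,i}\ge P+1$. Since $\eta T_M\le e^P$, we get $\rho_{r,i}(t+1)\le P+3\le2P$. This closes the induction.

(b) By (a), $|Z_i-\sum_r\rho_{r,i}^3|=O(RP^2\zeta)=o(1)$. So the margin is within $o(1)$ of $S_p+\sum_r\rho_{r,i}^3$, which is nondecreasing and starts at $o(1)$. This bounds $\ell_i$. Since $\log\ell_i$ is a $1$-Lipschitz function of the margin, it also gives $\ell_i(t)\le(1+o(1))\ell_i(t')$ for $t'\le t$. Multiplying by $a_{t'}$ and summing proves \eqref{eq:mono}.

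(c) Suppose that $\rho_{r,i}(t)=x\ge h$. Lemma~\ref{lem:rec}(b), applied to $\rho_{r,i}$ with $\psi=\zeta$, bounds the remaining clock by $2/x+d^{-0.01}\log(4P/h)\le2/x+1$. If $Z_i(t)\ge1$, then some $r$ has $\rho_{r,i}(t)\ge R^{-1/3}/2\ge h$, and the same bound applies.
\end{proof}

Call neuron $r$ \emph{quiet} on $[t_0,t_1)$ if $\rho_{r,j}(t)-\rho_{r,j}(t_0)\le h$ for all $j$ and all $t$ in that interval. Suppose that this holds, let $U_i(t_0)=0$, and put $x=\Phi_{r,i}(t_0)$, so that $|x|\le\zeta$. By \eqref{eq:dyn}, $\Phi_{r,i}(t)$ is within $\psi_*$ of $x+\rho_{r,i}(t)$ for $t_0\le t<t_1$. Lemma~\ref{lem:rec}, applied to the latter sequence, gives
\begin{align}
\frac1{\max(x+\rho_{r,i}(t_1),\psi_*)+\psi_*}&\ge\frac1{\max(x,\psi_*)+\psi_*}-U_i(t_1),\label{eq:Q1}\\
U_i(t_1)&\le\frac1{x-\psi_*}+1\qquad\text{if }x\ge b.\label{eq:Q2}
\end{align}

\begin{lemma}\label{lem:early}
Fix $\delta>0$. If no coefficient $\rho$ exceeds $h$ before time $t$, and $U_i(t)\le(1-\delta)/(\chi\beta)$ for all $i$, then $\rho_{r,i}(t)=O(\chi\beta)<h$ for all $r$ and $i$.
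\end{lemma}

\begin{proof}
Every neuron is quiet on $[0,t)$, and $|x|\le(1+o(1))\chi\beta$. So the right side of \eqref{eq:Q1} is at least $(\delta-o(1))/(\chi\beta)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:test}]
The margin of a test sample is $S_k(t)+Q$, where $Q=\sum_r\ip{w_r(t)}z^3$ and $z\sim\mathcal N(0,\sigma_\xi^2H)$.

(a) By \eqref{eq:decomp}, the standard deviation of $\ip{w_r(t)}z$ is
\[
\sigma_\xi\|Hw_r(t)\|\le2b+4NP/\sqrt d\le\zeta .
\]
Hence $|Q|\le R(\zeta\log d)^3$ except with probability $2Re^{-(\log d)^2/2}$. Now use $S_k(t)\ge S_k(t_0)$.

(b) Lemma~\ref{lem:basic}(b) gives $Z_i(t)\ge1/2$. Condition on the component of $z$ orthogonal to $z_i$. Then $Q$ is a cubic polynomial in a standard Gaussian $g$, with leading coefficient
\[
c=\sigma_\xi^3Z_i(t)/\|z_i\|^3\ge d^{-3/2}/4 .
\]
If $|Q|\le x$, then $g$ lies within $(x/c)^{1/3}$ of one of the three complex roots. So $\mathbb P(|Q|\le x)=O(\sqrt d\,x^{1/3})$. Since $Q$ is symmetric, $|\Err_k(t)-1/2|\le\mathbb P(|Q|\le|S_k(t)|)$.
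\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:signal}]
(a) By Lemma~\ref{lem:basic}(a), every increment of $\gamma_{r,q}$ is at most $n(\alpha_q/s)a_t\le d\eta$. Hence $\log(\Gamma_{r,p}(T_M)/b)=O(P)$ for the neuron $r$ attaining $g_p$. By \eqref{eq:dyn},
\[
\Gamma_{r,p}(t+1)\ge\Gamma_{r,p}(t)+\lambda_p\bar u_p(t)\Gamma_{r,p}(t)^2 .
\]
Lemma~\ref{lem:rec}(b) with $\psi=0$ gives $\lambda_p\bar U_p(T_M)\le1/g_p+\lambda_pd^{-0.01}O(P)$.

(b) Let $g=(1+o(1))\chi\beta$ bound all $|\Gamma_{r,k}(0)|$. Fix $r$, and put $X_t=\max(g,\max_k\Gamma_{r,k}(t))$. By monotonicity, $X_t$ bounds every $|\Gamma_{r,k}|$ up to time $t$.

Since $A_{pk}\le1$, we have $X_{t+1}\le X_t+X_t^2\sum_p\lambda_p\bar u_p(t)$. Hence $1/X_t\ge1/g-\sum_p\lambda_p\bar U_p(t)$, which proves the claim if the minimum is attained by its first term. Otherwise $X_{t'}\le2g$ for all $t'\le t$ by induction, because
\[
\Gamma_{r,k}(t')\le g+4g^2\sum_pA_{pk}\lambda_p\bar U_p(t)\le2g. \qedhere
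\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:private}]
Suppose that $t\le t_1$ is the first time at which some $i\in I$ has $U_i(t)>1/\theta$. Then $U_j(t)\le1/\theta+1$ for all $j\in I$. Let $r$ be private for $i$. Let $t'\le t$ be the first time at which $\rho_{r,j}>h$ for some $j\in I$, and put $t'=t$ if there is none. Neuron $r$ is quiet on $[t_0,t')$.

For $j\in I\setminus\{i\}$, the right side of \eqref{eq:Q1} at time $t'$ is at least
\[
\frac1{(1-\delta)\theta+\psi_*}-\frac1\theta-1\ge\frac\delta{2\theta}.
\]
So $\rho_{r,j}(t')\le2\theta/\delta+\zeta<h$. Therefore either $t'=t$ or $\rho_{r,i}(t')>h$. In both cases, \eqref{eq:Q2} and Lemma~\ref{lem:basic}(c) give
\[
U_i(t)\le\frac1{(1+\delta)\theta-\psi_*}+1+\frac3h<\frac1\theta,
\]
because $\psi_*=o(\theta)$ and $\theta=o(h)$. This is a contradiction.

For \eqref{eq:budget}, let $I$ contain all samples, and take $t_0=0$ and $\theta=(1-2\delta)\beta$. Lemma~\ref{lem:init}(iv) supplies private neurons for every small fixed $\delta$. Now let $\delta\to0$ slowly.
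\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}

Part (c) follows from Lemma~\ref{lem:test}(a), since $\mu^3>R(\zeta\log d)^3$. For the rest, we first bound $S_p$ in each case and then pass to the other tasks.

\medskip\noindent\textbf{Case (a).}
Let $t^*$ be the first time at which $\tau_p\ge\tau^*:=1/((1+\varepsilon/2)\chi)$. If there is no such time, there is nothing to prove. Note that $\tau_p(t^*)=(1+o(1))\tau^*$. Lemmas~\ref{lem:init}(iii) and~\ref{lem:signal}(a) give
\[
\bar U_q(T_M)\le\frac{1+o(1)}{(1+\varepsilon)\chi\beta}\qquad(q\le p).
\]
Let $t\le t^*$, and suppose that no coefficient $\rho$ exceeds $h$ before $t$. Then all $Z_i=o(1)$ before $t$, so the loss derivatives within a task agree up to a factor $1+o(1)$. Hence
\begin{equation}\label{eq:front}
U_i(t)\le\frac{1+o(1)}{(1+\varepsilon)\chi\beta}\qquad(i\in D_q,\ q\le p).
\end{equation}
Samples of later tasks have $U_i(t)\le(1+o(1))\tau^*/\beta$, because $\ell_i\le1/2+o(1)$. By Lemma~\ref{lem:early}, no coefficient exceeds $h$ at time $t$ either.

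By induction, \eqref{eq:front} holds at $t^*$ and $Z_i(t^*)=o(1)$. For $i\in D_p$, inequality \eqref{eq:mono} now yields
\[
\ell_i(t^*)\le(1+o(1))\frac{\beta U_i(t^*)}{2\tau^*}\le\frac{1+\varepsilon/2}{2(1+\varepsilon)}+o(1)\le\frac12-\frac\varepsilon8+o(1).
\]
The logistic function is $\frac14$-Lipschitz, so $S_p(t^*)\ge\varepsilon/2-o(1)\ge\varepsilon/4$. Since $\tau^*<1$ and $S_p$ is nondecreasing, this bound holds whenever $\tau_p(t)\ge1$.

\medskip\noindent\textbf{Case (b).}
With probability at least $1-0.85^R$ we have $g_p\ge b$. Lemma~\ref{lem:signal}(a) then gives
\[
\bar U_p(T_M)\le\frac{\sqrt d}{ML}+1=\frac3{R\zeta}+1\le\frac1{4\zeta}.
\]
Choose $i\in D_p$ with $U_i(T_M)\le1/(4\zeta)$. Apply Lemma~\ref{lem:rec}(a) to $\rho_{r,i}$ with $\psi=\zeta$. It gives $\rho_{r,i}(T_M)\le4\zeta$ for every $r$, so $Z_i=o(1)$ at all times. If $\tau_p(t)\ge1$, then \eqref{eq:mono} gives $\ell_i(t)\le\beta/\zeta=o(1)$. Hence $S_p(t)\ge1$.

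\medskip\noindent\textbf{Transfer.}
Let $S_p(t)\ge\varepsilon/4$. The case $k=p$ follows from Lemma~\ref{lem:test}(a). For other $k$, choose $r$ with $\alpha_p\ip{w_r(t)}{v_p}\ge(\varepsilon/(4R))^{1/3}$. At time $0$ this quantity was at most $d^{-0.02+o(1)}$. Since $A_{qk}\ge B_{pk}A_{qp}$ and $\gamma_{r,q}\ge0$ for all $q$,
\[
\Delta:=\ip{w_r(t)-w_r(0)}{v_k}\ge B_{pk}\ip{w_r(t)-w_r(0)}{v_p}=\Omega\big(R^{-1/3}B_{pk}/\alpha_p\big).
\]
By the hypothesis on $k$, both $\Delta$ and $\alpha_k\Delta$ are $\Omega(R^{-1/3}\mu)$, and hence $\Omega(R\zeta\log d)$. Every neuron $r'$ has $\ip{w_{r'}(t)}{v_k}\ge-\sigma_0\log d$, and $\sigma_0=o(\zeta)$. Therefore
\[
S_k(t)\ge\alpha_k^3\big[(\Delta-\sigma_0\log d)^3-R(\sigma_0\log d)^3\big]\ge\tfrac12(\alpha_k\Delta)^3>R(\zeta\log d)^3 .
\]
Lemma~\ref{lem:test}(a) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:weak}}

\textbf{Part (a).}
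We always have $U_i(t)\le(1+o(1))\tau_1(t)/\beta$, and in a wide network we have \eqref{eq:budget}. In either case of the statement, Lemma~\ref{lem:signal}(b) applies with $\delta=\varepsilon/2$. Since $\lambda_k\le\Lambda\le1$, it gives $|S_k|\le\tO(b^3)$ for all $k$, up to time $t$.

Let $t_0\le t$ be the first time at which $\tau_1\ge1+\varepsilon/2$. Suppose that no coefficient $\rho$ exceeds $h$ before $t_0$. Then all margins are $o(1)$ before $t_0$, so the first sample $j$ of $D_1$ has $U_j(t_0)\ge(1+\varepsilon/2-o(1))/\beta$. On the other hand, every neuron is quiet on $[0,t_0)$. So \eqref{eq:Q2} and Lemma~\ref{lem:init}(iii) give $U_j(t_0)\le(1+o(1))/\beta$, a contradiction.

Hence $\rho_{r,i}(t_0)>h$ for some $r$ and $i$. The remaining clock of $i$ is at most $3/h$, while $\sum_{t_0\le t'<t}a_{t'}\ge(\varepsilon-o(1))/\beta$. By \eqref{eq:mono}, $\ell_i(t)=O(\beta/h)=o(1)$, and so $Z_i(t)\ge1$. Lemma~\ref{lem:test}(b) gives $|\Err_k(t)-1/2|\le\tO(b\sqrt d)=\tO(1/\kappa)$.

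\medskip\noindent\textbf{Part (b).}
Up to time $T_1$, all clocks are at most $(1+o(1))\tau/\beta$. By Lemma~\ref{lem:early} and induction, all coefficients $\rho$ are $O(\chi\beta)$. Together with the bound on $S_1$ above, this makes all margins $o(1)$ in the first stage. Hence $\bar U_1(T_1)=(1+o(1))\tau/\beta$.

By Chebyshev's inequality, with high probability $\sum_r\Gamma_{r,1}(0)^3\ge-b^3\sqrt R\log d$, and at least $R/10$ neurons have $\Gamma_{r,1}(0)\ge b$. For each of these neurons, $\Gamma_{r,1}$ grows by at least $\lambda_1\bar U_1(T_1)b^2$, so its cube grows by at least $3\lambda_1\bar U_1(T_1)b^4$. No cube decreases. Therefore
\[
S_1(T_1)\ge b^3\sqrt R\left(\frac{\lambda_1^2\tau\sqrt R}{4n\sqrt{2\log R}}-\log d\right)\ge4b^3\sqrt R\log^2d .
\]

We next bound the test noise $Q=\sum_r\ip{w_r(T_1)}z^3$. By \eqref{eq:decomp}, $\|H(w_r(T_1)-w_r(0))\|\le\sigma_0d^{o(1)}$. By Lemma~\ref{lem:init}(i), the Gaussians $\ip{w_r(T_1)}z$ therefore have covariances $\Sigma_{rr'}=b^2(\mathbf 1\{r=r'\}\pm d^{-1/2+o(1)})$. Thus
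\[
\mathbb EQ^2=\sum_{r,r'}\big(9\Sigma_{rr}\Sigma_{r'r'}\Sigma_{rr'}+6\Sigma_{rr'}^3\big)\le16Rb^6 .
\]
Markov's inequality and Lemma~\ref{lem:cited}(c) with $q=\log d$ give
\[
\Err_1(T_1)\le(\log d)^{-q/2}=d^{-\omega(1)} .
\]
The forgetting claim now follows from part (a). \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

We work on the event \eqref{eq:budget}. Together with \eqref{eq:mono}, it gives
\begin{equation}\label{eq:fit}
\tau_p(t)\ge10\quad\Longrightarrow\quad\ell_i(t)\le0.06\ \text{ and }\ S_p(t)+Z_i(t)\ge2\qquad(i\in D_p).
\end{equation}
Lemma~\ref{lem:signal}(b) applies at time $T_{M-1}$. So, up to that time, all $|\Gamma_{r,k}|=O(\beta)$, and $S_m=o(1)$ for $m<M$.

For part (a), let $t_m$ be the first time at which $\tau_m\ge10$. The weights $a_t$ sum to at most $21/\beta$ over $[T_{m-1},t_m)$, and to at least $d^{1.48-o(1)}$ over stage $m$. Hence $t_m<T_m$, and \eqref{eq:budget} and \eqref{eq:mono} give
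\begin{equation}\label{eq:old}
\ell_i(t)\le d^{-0.9}\qquad(i\in D_m,\ t\ge T_m).
\end{equation}
Samples of future tasks are inactive. Consequently,
\begin{equation}\label{eq:frozen}
\rho_{r,j}(t_m)-\rho_{r,j}(T_{m-1})\le d^{-0.9}\cdot\frac{21}\beta\cdot(2P+1)^2\le h\qquad(j\notin D_m).
\end{equation}
Let $\mathcal F_m$ be the $\sigma$-field generated by $W(0),D_1,\dots,D_m$. It determines the trajectory up to time $T_m$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:sparse}]
We first exclude near ties. Training never changes the component of $w_r-w_{r'}$ orthogonal to all features and all training noise. For $r\ne r'$, this component has norm at least $\sigma_0\sqrt d$ with probability $1-e^{-\Omega(d)}$. Let $i\in D_m$. Given $\mathcal F_{m-1}$, the difference $\Phi_{r,i}(T_{m-1})-\Phi_{r',i}(T_{m-1})$ is a centered Gaussian. By the preceding bound, its standard deviation is at least $b$ except with probability $e^{-\Omega(d)}$. Since $NR^2d^{-0.6}/b=o(1)$, a union bound gives, with high probability,
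\begin{equation}\label{eq:gap}
|\Phi_{r,i}(T_{m-1})-\Phi_{r',i}(T_{m-1})|\ge d^{-0.6}\qquad\text{for all $m$, $i\in D_m$ and }r\ne r'.
\end{equation}

Fix $m<M$, and let $\mathcal R_m=\{r:\max_{i\in D_m}\rho_{r,i}(t_m)>h\}$. For $r\in\mathcal R_m$, let $t'$ be the first time at which this maximum exceeds $h$, and let $i=i(r)$ attain it at $t'$. By \eqref{eq:frozen}, neuron $r$ is quiet on $[T_{m-1},t')$. Put $x=\Phi_{r,i}(T_{m-1})$. As $x+\rho_{r,i}(t')\ge h/2$, inequality \eqref{eq:Q1} gives
\[
U_i(t')\ge\frac1{\max(x,\psi_*)+\psi_*}-\frac2h .
\]
With \eqref{eq:budget}, this forces $x\ge(1-o(1))\beta\ge b$, which proves (ii). Using also \eqref{eq:Q2} and Lemma~\ref{lem:basic}(c), we obtain
\[
\frac1{x+\psi_*}-\frac2h\le U_i(T_M)\le\frac1{x-\psi_*}+\frac4h .
\]
Since $b\le x\le\zeta$, taking reciprocals gives
\[
|x-1/U_i(T_M)|=O(\psi_*+\zeta^2/h)\le d^{-3/4+o(1)} .
\]
The number $1/U_i(T_M)$ does not depend on $r$. So \eqref{eq:gap} makes the map $r\mapsto i(r)$ injective, and $|\mathcal R_m|\le n$.

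By \eqref{eq:fit}, every $i\in D_m$ has $Z_i(t_m)\ge1$, so its remaining clock is at most $5R^{1/3}$. For $r\notin\mathcal R_m$, apply Lemma~\ref{lem:rec}(a) to $\rho_{r,i}$ from time $t_m$, with $\psi=\zeta$. Since $1/(h+\zeta)-5R^{1/3}\ge1/(2h)$, this proves (i).

Finally, \eqref{eq:old} gives $Z_i(T_m)\ge0.8\log d$ for $i\in D_m$. By (i), the neurons outside $\mathcal R_m$ contribute $o(1)$ to this sum. As $|\mathcal R_m|\le n$ and $n$ is fixed, (iii) follows.
\end{proof}

\noindent\textbf{Part (a).} The proof has four steps.

\emph{Step 1: alignments of new samples.}
For $m\le M$, let $J_m=D_1\cup\dots\cup D_{m-1}$, and define the $\mathcal F_{m-1}$-measurable vectors
\[
\hat\rho_r^{\,m}=\big(\rho_{r,j}(T_{m-1})\,\mathbf 1\{\rho_{r,j}(T_{m-1})>2h\}\big)_{j\in J_m}.
\]
Call neuron $r$ \emph{heavy at stage $m$} if $\|\hat\rho_r^{\,m}\|\ge2$, and let $K_m$ count these neurons. A heavy neuron stays heavy.

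For $i\in D_m$, the vector $V_i=\sqrt d\,(E_{ij})_{j\in J_m}$ is, given $\mathcal F_{m-1}$, a centered Gaussian with covariance $C=I+(E_{jj'})_{j,j'\in J_m}$. So the vectors $G_i=C^{-1/2}V_i$, $i\in D_m$, are conditionally independent standard Gaussians. On the event of Lemma~\ref{lem:init}(i), $\|G_i-V_i\|\le d^{-1/2+o(1)}$. On that event, \eqref{eq:dyn} gives
\begin{equation}\label{eq:fresh}
\sqrt d\,\Phi_{r,i}(T_{m-1})=\ip{\hat\rho_r^{\,m}}{G_i}+o(1),
\end{equation}
because $\sqrt d\,b\log d=o(1)$ and $Nh\log d=o(1)$. If $r$ is heavy, each of the events $\ip{\hat\rho_r^{\,m}}{G_i}\ge1$ and $\ip{\hat\rho_r^{\,m}}{G_i}\le-1$ has conditional probability at least $1/4$.

\emph{Step 2: there are many heavy neurons.}
Let $\mathcal A_m$ be the event that $\ip{\hat\rho_r^{\,m}}{G_i}\le-1$ for all heavy $r$ and all $i\in D_m$. The vectors $\hat\rho_r^{\,m}$ are nonnegative, so Lemma~\ref{lem:cited}(a) gives $\mathbb P(\mathcal A_m\mid\mathcal F_{m-1})\ge4^{-nK_m}$.

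Let $m<M$, and suppose that $\mathcal A_m$, equation \eqref{eq:fresh} and the conclusions of Lemma~\ref{lem:sparse} hold. By conclusion (ii), no heavy neuron belongs to $\mathcal R_m$. By conclusion (iii), some neuron of $\mathcal R_m$ becomes heavy. So $K_{m+1}>K_m$.

Fix an integer $K$. The event $\mathcal A_m\cup\{K_m\ge K\}$ lies in $\mathcal F_m$ and has probability at least $4^{-nK}$ given $\mathcal F_{m-1}$. The number of $m<M$ for which it occurs therefore stochastically dominates $\mathrm{Bin}(M-1,4^{-nK})$. Since $M\to\infty$, this number is at least $K$ with high probability. Hence $K_M\ge K$ with high probability.

\emph{Step 3: the last task has private neurons.}
Consider the $\mathcal F_{M-1}$-measurable event that $K_M\ge K$ and that each $j\in J_M$ lies in the support of at most $n$ of the vectors $\hat\rho_r^{\,M}$. By Step 2 and Lemma~\ref{lem:sparse}(i), it has probability $1-o(1)$. Condition on $\mathcal F_{M-1}$ within this event, and fix $i\in D_M$. For each heavy $r$, the event
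\[
\ip{\hat\rho_r^{\,M}}{G_i}\ge1\quad\text{and}\quad\ip{\hat\rho_r^{\,M}}{G_{i'}}\le-1\ \text{ for all }i'\in D_M\setminus\{i\}
\]
has probability at least $4^{-n}$. Each Gaussian coordinate enters at most $n$ of these events. By Lemma~\ref{lem:cited}(b), the probability that none occurs is at most $(1-4^{-n})^{K/n}$.

Take a union bound over $i$, and let first $d\to\infty$ and then $K\to\infty$. By \eqref{eq:fresh}, with high probability every $i\in D_M$ has a private neuron at time $T_{M-1}$, with $I=D_M$, $\theta=1/(2\sqrt d)$ and $\delta=1/2$. Lemma~\ref{lem:private} and \eqref{eq:frozen} give $U_i(t_M)\le2\sqrt d$ for all $i\in D_M$.

\emph{Step 4: the signal stays small.}
As long as $\bar U_M(t)\le3\sqrt d$, we have
\[
\sum_p\lambda_p\bar U_p(t)\le\frac{1-\varepsilon+o(1)}{\chi\beta}+\frac3{b\log d}\le\frac{1-\varepsilon/2}{\chi\beta}.
\]
Lemma~\ref{lem:signal}(b) then gives $|S_k(t)|\le\tO(\kappa b^3)=o(1)$ for all $k$. This applies at time $t_M$, so \eqref{eq:fit} gives $Z_i(t_M)\ge1$ for all $i\in D_M$. By Lemma~\ref{lem:basic}(c),
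\[
\bar U_M(T_M)\le2\sqrt d+5R^{1/3}\le3\sqrt d .
\]
The bound on $S_k$ therefore holds at all times. Since $Z_i(T_1)\ge1$ for $i\in D_1$, Lemma~\ref{lem:test}(b) gives $|\Err_k(t)-1/2|\le\tO(\kappa^{-2/3})=d^{-0.02+o(1)}$ for all $t\ge T_1$.

\medskip\noindent\textbf{Part (b).}
Fix $r$. The pre-activation $Y=(\alpha_2/s)\Gamma_{r,2}$ is at least $(\alpha_2/s)\gamma_{r,2}-o(1)$. Each increment of $(\alpha_2/s)\gamma_{r,2}$ is at most $3\eta\alpha_2^2\max_{i\in D_2}\ell_iY^2$. By Lemma~\ref{lem:basic}(a), the increment is at most $3\eta\alpha_2^2$, and it is at most $3\eta\alpha_2^2e^{-P}$ once $(\alpha_2/s)\gamma_{r,2}\ge P+1$. Hence
\[
(\alpha_2/s)\gamma_{r,2}(T_2)\le P+1+3\eta\alpha_2^2+3\alpha_2^2=\tO(1).
\]

By \eqref{eq:fit}, $Z_i(T_1)\ge1$ for all $i\in D_1$. So $\lambda_1(\bar U_1(T_2)-\bar U_1(T_1))\le5R^{1/3}$. For $t\ge T_1$, write $\Gamma_{r,1}(t)=x_t+\psi_t$, where
\[
x_t=\gamma_{r,1}(t)-\gamma_{r,1}(T_1),\qquad\psi_t=\Gamma_{r,1}(T_1)+A_{12}\gamma_{r,2}(t).
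\]
Then $|\psi_t|\le\psi$ for some $\psi=\tO(b+A_{12}s/\alpha_2)\le d^{-0.01+o(1)}$. As $5R^{1/3}\le1/(4\psi)$, Lemma~\ref{lem:rec}(a) gives $0\le x_t\le4\psi$. Since $\alpha_1\le s$,
\[
|S_1(t)|^{1/3}\le5R^{1/3}(\alpha_1/s)\psi=\tO(b+A_{12}\alpha_1/\alpha_2).
\]
Lemma~\ref{lem:test}(b) completes the proof. \qed

\section{Supplementary Lemmas}

\begin{lemma}\label{lem:init}
Under Condition~\ref{con}, each of the following holds with high probability.
\begin{itemize}
\item[(i)] For all indices, $|E_{ij}|\le\nu$ and $|\ip{Hw_r(0)}{Hw_{r'}(0)}/(\sigma_0^2d)-\mathbf 1\{r=r'\}|\le\nu$.
\item[(ii)] All $|\Gamma_{r,k}(0)|$ and $|\Phi_{r,i}(0)|$ are at most $(1+o(1))\chi\beta\le b\log d$.
\item[(iii)] For any prescribed family of $R^{O(1)}$ tasks $k$ and samples $i$, all the maxima $\max_r\Gamma_{r,k}(0)$ and $\max_r\Phi_{r,i}(0)$ are at least $(1-o(1))\beta$.
\item[(iv)] If $R\ge N^2$ and $\delta\in(0,0.05)$ is fixed, then every sample has a private neuron at time $0$, with $I$ the set of all samples and $\theta=(1-2\delta)\beta$.
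\end{itemize}
\end{lemma}

\begin{proof}
The rank of $H$ is at least $d-M$. So Bernstein's inequality bounds the failure probability of each inequality in (i) by $e^{-\Omega(\log^2d)}$, and a union bound proves (i). Given data satisfying (i), the variables in (ii) are centered Gaussians of variance $(1+o(1))b^2$. There are at most $2NR$ of them, and a union bound proves (ii).

For fixed $\delta\in(0,1)$ and large $R$, a centered Gaussian of variance $1+o(1)$ exceeds $(1-\delta)\sqrt{2\log R}$ with probability at least $R^{\delta-1}$. The neurons are independent given the data. So each maximum in (iii) falls below $(1-\delta)\beta$ with probability at most $\exp(-R^\delta)$. A union bound proves (iii).

For (iv), write $(\Phi_{r,i}(0))_i=b(I+E)^{1/2}g_r$, where the $g_r$ are independent standard Gaussian vectors given the data. Since $\|E\|\le N\nu$, with high probability $|\Phi_{r,i}(0)/b-g_{r,i}|=o(1)$ for all $r$ and $i$. Neuron $r$ is then private for $i$ provided that
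\[
g_{r,i}\ge(1-\delta)\sqrt{2\log R}\quad\text{and}\quad\max_{j\ne i}g_{r,j}\le(1-3\delta)\sqrt{2\log R}.
\]
This event has probability at least $R^{\delta-1}(1-NR^{-(1-3\delta)^2})\ge R^{\delta-1}/2$. The probability that some sample has no such neuron is at most $N\exp(-R^\delta/2)=o(1)$.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $x_{t+1}=x_t+u_t(x_t+\psi_t)^2$ for $0\le t<T$, where $0\le u_t\le u$ and $|\psi_t|\le\psi$. Put $U=\sum_{t<T}u_t$.
\begin{itemize}
\item[(a)] If $\psi>0$ and $u(|x_0|+\psi)\le1$, then $X_t=\max(x_t,\psi)+\psi$ satisfies $1/X_T\ge1/X_0-U$.
\item[(b)] If $x_0>\psi$, then
\[
U\le\frac1{x_0-\psi}+u\log\frac{x_T-\psi}{x_0-\psi}.
\]
This remains true if the recursion holds with $\ge$ in place of equality.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $x_t\ge0$, then $X_{t+1}\le X_t+u_tX_t^2$. If $x_t<0$, then $|x_t|\le|x_0|$, so $x_{t+1}\le x_t+|x_t|+\psi=\psi$ and $X_{t+1}=X_t$. In both cases $1/X_{t+1}\ge1/X_t-u_t$. Sum over $t$.

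(b) Put $Y_t=x_t-\psi>0$, so that $Y_{t+1}\ge Y_t(1+u_tY_t)$. Since $v/(1+v)\le\log(1+v)$ for $v\ge0$,
\[
\frac1{Y_t}-\frac1{Y_{t+1}}\ge\frac{u_t}{1+u_tY_t}=u_t-u_t\,\frac{u_tY_t}{1+u_tY_t}\ge u_t-u\log\frac{Y_{t+1}}{Y_t}.
\]
Sum over $t$.
\end{proof}

\begin{lemma}[Known inequalities]\label{lem:cited}
Consider finitely many independent standard Gaussian variables.
\begin{itemize}
\item[(a)] (Harris's inequality \cite{Harris}) If the events $\mathcal B_1,\dots,\mathcal B_K$ are decreasing in every variable, then $\mathbb P(\bigcap_l\mathcal B_l)\ge\prod_l\mathbb P(\mathcal B_l)$.
\item[(b)] (Finner's inequality \cite{Finner}) If each event $\mathcal B_l$ is determined by a subset of the variables, and each variable lies in at most $n$ of these subsets, then $\mathbb P(\bigcap_l\mathcal B_l)\le\prod_l\mathbb P(\mathcal B_l)^{1/n}$.
\item[(c)] (Hypercontractivity \cite[Chapter 5]{Janson}) If $Q$ is a polynomial of degree at most $3$ in the variables and $q\ge2$, then $(\mathbb E|Q|^q)^{1/q}\le(q-1)^{3/2}(\mathbb EQ^2)^{1/2}$.
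\end{itemize}
\end{lemma}

\end{document}
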